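# Covariance Matching Beyond the Linear Barrier: Gaussian DDPMs in $d^{5/6}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching the posterior covariance lowers the path KL of a Gaussian DDPM from order $1/T$ to order $1/T^2$. We ask whether it also lowers the number of steps needed in high dimension $d$. We show that it does for every bounded data distribution, once the model is conditioned on a short label: the quantized denoising loss curve of the sample. A label of $O(k)$ bits gives path KL $\widetilde O(d^2/(kT^2))$ for $k$ up to $d^{1/3}$. Hence $\widetilde O(d^{5/6})$ steps suffice, with no assumption of smoothness, log-concavity or low intrinsic dimension. A matching lower bound holds for all labels, schedules and Gaussian kernels. Without a label $\Omega(d)$ steps can be necessary, and even $cd^{2/3}$ bits do not improve the exponent $5/6$. No label is needed for data with a transitive symmetry or a Poincaré inequality. The same label gives a high-accuracy sampler that uses $\widetilde O(d^{2/3})$ evaluations of an $L^2$-accurate conditional denoiser and amplifies its error only logarithmically.

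## 1 Introduction

The cost of a Gaussian DDPM is the number of steps $T$ needed to bring its trajectories close in KL divergence to those of the exact reverse chain. With isotropic covariances this path KL is of order $d/T$ [2, 3]. Akhtar, El Gadarri, Farias and Jozefiak [1] proved that the full posterior covariance improves the rate to $1/T^2$. On the cube $[-1,1]^d$, however, their bound is of order $d^3/T^2$. It leaves open whether covariance matching saves any steps at a fixed accuracy as $d$ grows.

The obstacle is that the posterior can collapse abruptly, and no Gaussian kernel describes a step that contains such a collapse. Small steps help only if we know where to put them. We show that the denoising loss of the sample being generated locates these collapses, and that very few bits of it are needed.

**A short label makes covariance matching sublinear:** Label each data point with its own denoising loss at about $d^{1/3}$ noise levels. To generate, draw a label and run the covariance-matched DDPM conditioned on it, with a schedule chosen for that label. This takes $\widetilde O(d^{5/6})$ steps. The label removes only about $d^{1/3}$ nats from data that may carry order $d$, so bounds in terms of entropy or intrinsic dimension do not explain the gain.

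**The tradeoff is sharp:** On a fixed SNR range we determine, up to constants, the worst-case path KL for every label length from a constant up to $cd^{2/3}$. Both ingredients are necessary. Full covariances without a label, and diagonal covariances with one, can each require $\Omega(d)$ steps.

**Sampling with inexact denoisers:** Our analysis controls all moments of the denoiser's increments. Combined with the rejection step of [4], it gives a sampler that needs $\widetilde O(d^{2/3})$ evaluations and no derivatives of the network.

### 1.1 Related Literature

**Path-KL theory.** Bounds of order $d/T$, and their versions with mutual information or entropy in place of $d$, appear in [3, 5, 6, 7]. Wainwright [6] also optimizes the schedule for the data. First-order rejection sampling [4] attains high accuracy with $L^2$-accurate scores. Its cost is linear in the intrinsic dimension unless the score satisfies a Lipschitz condition. We derive the regularity we need from the label instead of assuming it.

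**Query complexity.** Xun and Price [8] hide the rate of a random code to prove an $\widetilde\Omega(\sqrt d)$ query lower bound. The recent preprints [9, 10] show that the complexity depends on score accuracy. Roughly, $\sqrt d$ is the right order for very accurate scores, while nearly $d$ queries are necessary when the score error is comparable to the target error. We claim no improvement in the first regime. In the second, Theorem 8 goes below the linear barrier, which is possible because its denoiser is conditional. Our hard instances build on the random codes of [8], and mixtures of code sizes also appear in [9, 10].

**Overlap concentration and self-conditioning.** In Bayesian inference, concentration of the free energy implies concentration of the overlap between two posterior samples; see Barbier and Macris [11]. Lemma 4 is a dimension-free, finite-difference form of that argument for an arbitrary prior. Conditioning on a little information to reduce a covariance goes back to measure decompositions such as [12]. Our label does this along the whole noise path. Conditioning on a generated representation [13] and per-instance noise schedules [14] have been used empirically.

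## 2 Setup and Results

Let $X\sim q$ take values in $\{x\in\mathbb R^d:|x|\le D\}$. We index latents by their signal-to-noise ratio $t\in[s,S]$ and write
$$Y_t=tX+B_t,$$
where $B$ is an independent Brownian motion. On any grid, the variables $Y_t/\sqrt{t(1+t)}$ have the joint law of the usual DDPM latents. Let $q_t$ be the posterior of $X$ given $Y_t$, with mean $m_t$ and covariance $\Sigma_t$. Let $\mathcal F_t$ be the filtration of $Y$. The function $M(t)=\mathbb E\operatorname{tr}\Sigma_t$ is nonincreasing, and $I(X;Y_t)=\frac12\int_0^tM$ by the I-MMSE identity [15].

A schedule is a grid $\tau=(s=\tau_0<\dots<\tau_T=S)$. For a step from $t$ to $t+\gamma$, the Gaussian kernel with the smallest KL error is the covariance-matched one,
$$\mathcal N\big(Y_t+\gamma m_t,\ \gamma I_d+\gamma^2\Sigma_t\big).$$
Let $\mathcal E(q,\tau)$ be the sum over steps of the expected KL divergence from the exact kernel to this kernel. It is the quantity $\mathcal L(\theta^*)-\mathcal L^*$ of [1]. Starting from $\mathcal N(0,sI_d)$ adds at most $sD^2/2$ to the path KL, and learned kernels add their excess training loss.

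Throughout, $C,c$ are universal constants, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and entropies are in nats. We assume $L:=\log(S/s)\ge1$, put $\mathcal I=I(X;Y_S)$, and fix any number
$$N\ge\max\{L\mathcal I,\ L^3\}.$$
Since $\mathcal I\le\frac d2\log(1+SD^2/d)$, we may take $N=\widetilde O(d)$. The known bound for isotropic kernels is $O(N/T)$.

### 2.1 The Value of Labelling by the Loss Curve

A *label* is a discrete variable $U$ such that $(X,U)$ is independent of $B$. A *labelled DDPM* draws $U=u$ and runs the DDPM for $q^u=q(\cdot\mid U=u)$ on a schedule $\tau^u$ with $T_u$ steps. Apart from initialization, the KL error of the label and path together is $\mathbb E\,\mathcal E(q^U,\tau^U)$. By data processing this also controls the error of the endpoint.

Fix an integer $k\ge L$ and set $w=L/k$ and $t_j=se^{jw}$. We call $[t_j,t_{j+1}]$ the $j$-th *cell*. The *loss-curve label* is
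$$U=\big(\lfloor g_j(X)/\eta\rfloor\big)_{j=-1}^{k},\qquad g_j(x)=\frac12\int_{t_j}^{t_{j+1}}\mathbb E\big[|x-m_t|^2\,\big|\,X=x\big]dt,\qquad \eta=\frac N{k^2}. \tag{1}$$
Here $g_j(x)$ is the training loss of the unconditional model on the example $x$ in cell $j$. The label consists of $k+2$ integers, so it can be drawn in $k+2$ autoregressive steps.

With $k\approx N^{1/3}$, Theorem 1 gives
$$\mathbb E\,\mathcal E(q^U,\tau^U)=O\!\left(\frac{N^{5/3}}{T^2}\right),$$
where $T$ bounds the expected number of steps. Theorem 2 shows that the exponent $5/3$ is optimal.

### 2.2 Sampling with an Inexact Conditional Denoiser

Covariance matching uses the Jacobian of the denoiser, which $L^2$ accuracy does not control. In Section 4 we therefore also consider a rejection step in place of the Gaussian kernel. Theorem 8 shows that $\widetilde O(N^{2/3})$ evaluations give path KL at most $\varepsilon+\widetilde O(\varepsilon_{\rm sc}^2)$, where $\varepsilon_{\rm sc}$ is the $L^2$ error of the conditional denoiser.

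## 3 The Value of a Short Label

**Theorem 1.** *Let $k$ be an integer with $L\le k\le2N^{1/3}$. The label (1) has entropy $H(U)\le Ck$. For every $T\ge2k$ there are schedules $\tau^u$ with $\mathbb E\,T_U\le T$ such that, for every $u$,*
$$\mathcal E(q^u,\tau^u)\le\frac{CN^2}{kT^2}.$$
*In particular, $O(N^{5/6}/\sqrt\varepsilon)$ expected steps give path KL at most $\varepsilon\in(0,1)$.*

**Theorem 2.** *Let $[s,S]=[1/32,e/32]$, let $d$ be large, and let $0\le k\le cd^{2/3}$. Put $\kappa=\min\{k+1,d^{1/3}\}$. There is a distribution $q$ on $\{\pm1\}^d$ such that, for every label with $H(U)\le k$ and all schedules with $\mathbb E\,T_U\le T$,*
$$\mathbb E\,\mathcal E(q^U,\tau^U)\ge c\min\Big\{\kappa,\ \frac{d^2}{\kappa T^2}\Big\}.$$
*If $k\ge d^{1/3}$, then $q$ is uniform on an affine binary code.*

For data in $[-1,1]^d$ and this SNR range we may take $N=d$. So for an entropy budget $C\le k\le cd^{2/3}$ and small $\varepsilon$, the worst-case number of Gaussian steps is
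$$\Theta\left(\frac{d}{\sqrt{\varepsilon\,\min\{k,d^{1/3}\}}}\right).$$

Theorem 2 is proved in Appendix A. The proof of Theorem 1 has three parts. We bound the error in a cell by two second moments. We then show that these are small on average whenever the loss curve varies little between samples. Finally, we show that the label cheaply removes this variation.

**The error in one cell:** For $0\le j<k$ define
$$\Lambda_j=t_j\,\big\|\,\|\Sigma_{t_{j+1}}\|_F\big\|_2+t_j\,\big\|\,|m_{t_{j+1}}-m_{t_j}|^2\big\|_2 .$$

**Lemma 3.** *Refining a schedule never increases $\mathcal E$. If cell $j$ is divided into $n$ equal steps, it contributes at most $C(w\Lambda_j/n)^2$ to $\mathcal E$.*

The proof is in Appendix B.1.

**Concentration of the distance between posterior samples:** Write $M_j=M(t_j)$. Given $Y_{t_j}$, draw $X'\sim q_{t_j}$ independently of everything else, and let $R_j=t_j|X-X'|^2$. Then $\mathbb ER_j=2t_jM_j$. Define
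$$a_j(p)=\|R_j-\mathbb ER_j\|_p,\qquad b_j(p)=t_j\big\|\,|m_{t_{j+1}}-m_{t_j}|^2\big\|_p,$$
$$\xi_j(p)=\|g_j(X)-\mathbb Eg_j(X)\|_p,\qquad \omega_j=t_j(M_j-M_{j+1})+wt_jM_j .$$
Summation by parts, the monotonicity of $M$, and $wt_j\le e(t_j-t_{j-1})$ give
$$\sum_{j=-1}^k\omega_j\le C\int_0^SM\le C\mathcal I. \tag{2}$$

**Lemma 4.** *For $p\ge2$ and every $j$:*

*(a)* $\displaystyle a_j(p)\le C\sum_{i\in\{j-1,j\}}\Big[\omega_i+\frac{\xi_i(p)+p}{w}+\frac{\sqrt p}{w}\big(b_i(p/2)+w^2\|R_i\|_{p/2}\big)^{1/2}\Big]$;

*(b)* $b_j(p)\le\omega_j+2a_j(p)+2a_{j+1}(p)$;

*(c)* $t_j\big\|\,\|\Sigma_{t_j}\|_F\big\|_2\le a_j(2)/2$.

*Proof.* Define
$$\phi_t(x,z,x')=-\tfrac t2|x'-x|^2+\sqrt t\,z\cdot(x'-x),\qquad \iota_t(x,z)=-\log\int e^{\phi_t(x,z,x')}q(dx').$$
When $Y_t=tx+\sqrt t z$, the posterior is $q_t(dx')=e^{\phi_t+\iota_t}q(dx')$. The average of $\iota_t(x,z)$ over a standard Gaussian $z$ is the KL divergence from the law of $Y_t$ given $X=x$ to the law of $Y_t$. By Girsanov's theorem it equals $\frac12\int_0^t\mathbb E[|x-m_r|^2\mid X=x]\,dr$; this is the pointwise I-MMSE identity [16]. So if $Z$ is standard Gaussian and independent of $X$, then
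$$\Delta_j:=\iota_{t_{j+1}}(X,Z)-\iota_{t_j}(X,Z)\quad\text{satisfies}\quad\mathbb E[\Delta_j\mid X]=g_j(X).$$

*Step 1: $\Delta$ controls $R$.* Put $t=t_j$, $\rho=e^{w/2}$ and $Z=B_t/\sqrt t$. For $\sigma\in\{\rho,1/\rho\}$ let
$$D_\sigma=\iota_{\sigma^2t}(X,Z)-\iota_t(X,Z),\qquad G_\sigma=D_\sigma-\frac{\sigma^2-1}2R_j+(\sigma-1)\sqrt t\,Z\cdot(X'-X).$$
Thus $D_\rho=\Delta_j$ and $D_{1/\rho}=-\Delta_{j-1}$. The last two terms of $G_\sigma$ equal $\phi_{\sigma^2t}-\phi_t$, so
$$\mathbb E[e^{G_\sigma}\mid X,Z]=1. \tag{3}$$
Hence $\mathbb P(G_\sigma>x)\le e^{-x}$ and $\|(G_\sigma)_+\|_p\le p$.

Exchanging $X$ and $X'$ while keeping $Y_t$ fixed preserves the joint law. It replaces $Z$ by $Z+\sqrt t(X-X')$. Let $D'_\sigma,G'_\sigma$ be the exchanged variables. When we add $G_\sigma$ and $G_\sigma'$, the terms linear in $Z$ cancel, leaving
$$\sigma(\sigma-1)R_j=D_\sigma+D'_\sigma-G_\sigma-G'_\sigma. \tag{4}$$
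By I-MMSE, $2\mathbb E\Delta_j\ge(\rho^2-1)tM_{j+1}$ and $2\mathbb E\Delta_{j-1}\le(1-\rho^{-2})tM_{j-1}$. Using (4) with $\sigma=\rho$ for a lower bound and $\sigma=1/\rho$ for an upper bound gives
$$(1+\rho^{-1})tM_{j+1}-\Theta\ \le\ R_j\ \le\ (1+\rho)tM_{j-1}+\Theta,$$
where $\Theta\ge0$ and $\|\Theta\|_p\le\frac Cw\big(p+\sum_{i\in\{j-1,j\}}\|\Delta_i-\mathbb E\Delta_i\|_p\big)$. The two deterministic terms enclose $\mathbb ER_j$ and differ by at most $C(\omega_{j-1}+\omega_j)$.

*Step 2: fluctuations of $\Delta$.* For a standard Gaussian $Z$, the Maurey–Pisier inequality [17] states that $\|F(Z)-\mathbb EF(Z)\|_p\le C\sqrt p\,\|\nabla F(Z)\|_p$. Applied conditionally on $X$, it gives
$$\|\Delta_i-\mathbb E\Delta_i\|_p\le\xi_i(p)+C\sqrt p\,\|F_+(Z)-F_-(Z)\|_p ,$$
where $F_+=\nabla_z\iota_{t_{i+1}}(X,\cdot)$ and $F_-=\nabla_z\iota_{t_i}(X,\cdot)$. Note that $\nabla_z\iota_t=\sqrt t(x-m_t)$.

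Both terms use the same noise, whereas $B_{t_i}/\sqrt{t_i}$ and $B_{t_{i+1}}/\sqrt{t_{i+1}}$ have correlation $1/\rho$. To pass between the two couplings, take standard Gaussians $Z_1,Z_2,Z_3$ with pairwise correlation $1/\rho$ and write
$$F_+(Z_1)-F_-(Z_1)=[F_+(Z_1)-F_-(Z_2)]-[F_+(Z_3)-F_-(Z_2)]+[F_+(Z_3)-F_-(Z_1)].$$
Each bracket has the law of $-\sqrt{t_{i+1}}(m_{t_{i+1}}-m_{t_i})+(\rho-1)\sqrt{t_i}(X-m_{t_i})$. By Jensen's inequality, its squared $L^p$ norm is at most $C(b_i(p/2)+w^2\|R_i\|_{p/2})$. This proves (a).

*Step 3: parts (b) and (c).* Given $\mathcal F_{t_{j+1}}$, the variables $X\sim q_{t_{j+1}}$ and $X'\sim q_{t_j}$ are independent. Therefore
$$t_j|m_{t_{j+1}}-m_{t_j}|^2=\mathbb E[R_j\mid\mathcal F_{t_{j+1}}]-\tfrac12\mathbb E[R_j\mid\mathcal F_{t_j}]-\tfrac12e^{-w}\,\mathbb E[R_{j+1}\mid\mathcal F_{t_{j+1}}].$$
The left side has mean $t_j(M_j-M_{j+1})\le\omega_j$. Centering the three terms proves (b).

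For (c), let $O=(X-m_{t_j})\cdot(X'-m_{t_j})$. Conditionally on $\mathcal F_{t_j}$, the variable $O$ has mean zero and second moment $\|\Sigma_{t_j}\|_F^2$, and $OR_j$ has mean $-2t_j\|\Sigma_{t_j}\|_F^2$. Cauchy–Schwarz gives $4t_j^2\|\Sigma_{t_j}\|_F^2\le\mathbb E[(R_j-\mathbb ER_j)^2\mid\mathcal F_{t_j}]$. ∎

**Proposition 5.** *For every $q$ and every integer $k\ge L$,*
$$w\sum_{j=0}^{k-1}\Lambda_j+w\sum_{j=0}^ka_j(2)\le C\Big(\frac{L\mathcal I}k+k^2+\sum_{j=-1}^k\xi_j(2)\Big).$$

*Proof.* We have $b_i(1)+w^2\mathbb ER_i\le2\omega_i$ and $\sqrt{\omega_i}/w\le\omega_i+w^{-2}$. So Lemma 4(a) gives
$$a_j(2)\le C\sum_{i\in\{j-1,j\}}\big(\omega_i+w^{-2}+\xi_i(2)/w\big).$$
Parts (b) and (c) give $\Lambda_j\le\omega_j+2a_j(2)+3a_{j+1}(2)$. Sum over $j$, and use (2) and $k/w\le k^2$. ∎

**The label removes the variation of the loss curve:** A superscript $u$ denotes a quantity computed for $q^u$, with the denoiser of $q^u$.

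**Lemma 6.** *If $L\le k\le2N^{1/3}$ and $p\ge2$, the label (1) satisfies*
$$H(U)\le Ck,\qquad\mathbb E\sum_{j=-1}^k\xi^U_j(p)\le C\Big(\frac Nk+pk\Big).$$

The proof is in Appendix B.2. The label is short because every cumulative loss curve is nearly concave. Conditioning changes the denoiser, but on average it moves each loss curve by only $O(H(U))$.

*Proof of Theorem 1.* Apply Proposition 5 to each $q^u$. Since $\mathbb E\,\mathcal I^U=I(X;Y_S\mid U)\le\mathcal I$ and $k^2\le8N/k$, Lemma 6 gives
$$\mathbb E\sum_jw\Lambda_j^U\le C_1N/k$$
for a universal constant $C_1$. Put $h=2C_1N/(kT)$. For label $u$, divide cell $j$ into $1+\lfloor w\Lambda_j^u/h\rfloor$ equal steps. Then $\mathbb E\,T_U\le k+T/2\le T$. By Lemma 3, each of the $k$ cells contributes at most $Ch^2$. ∎

Some distributions need no label.

**Corollary 7.** *For every $T\ge4N^{1/3}$, the unconditional DDPM has a schedule with at most $T$ steps such that:*

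1. *$\mathcal E(q,\tau)\le CN^{5/3}/T^2$ if the isometries preserving $q$ act transitively on its support;*
2. *$\mathcal E(q,\tau)\le C(1+C_PS)^{1/3}N^{5/3}/T^2$ if $q$ has Poincaré constant $C_P$ and $1+C_PS\le N/L^3$.*

The proof is in Appendix B.3. Part 1 is sharp by Theorem 2, since sign changes act transitively on an affine code. Part 2 covers the output of any bounded Lipschitz generator with Gaussian input.

**Compatibility with the Lanczos sampler.** The exponential error bound for the Lanczos sampler in [1] assumes $T>CD^2$, which excludes our regime. Its proof uses this only to obtain $\gamma\|\Sigma_t\|_{\rm op}\le1$. Along the schedules of Theorem 1, that inequality holds at every step of the exact chain, except with probability $CN^2/(kT^2)$; see Appendix B.1.

## 4 The Labelled Rejection Sampler

Let $\hat m^u_t$ be estimates of the conditional denoisers. We assume $|\hat m_t^u|\le D$, since projecting onto the ball only reduces the error. For given schedules, define
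$$\varepsilon_{\rm sc}^2=\mathbb E\sum_{[t,t+\gamma]\in\tau^U}\gamma\Big(|\hat m^U_t(Y_t)-m^U_t|^2+|\hat m^U_{t+\gamma}(Y_{t+\gamma})-m^U_{t+\gamma}|^2\Big).$$
Up to a constant, this is a Riemann sum for the excess denoising loss. The sampler draws $U$ and applies the following routine at each step. The routine and its circular estimator are due to Chen, Chewi, Daskalakis and Rakhlin [4]. Our contribution is the bound on the number of steps. We omit $u$ from the notation.

**Algorithm 1** (one step from $(t,y)$ to time $t+\gamma$).

1. Set $\hat m=\hat m_t(y)$ and $\hat v(z)=\sqrt\gamma\,\big(\hat m_{t+\gamma}(y+\gamma\hat m+\sqrt\gamma z)-\hat m\big)$.
2. Draw $z\sim\mathcal N(0,I_d)$ and $\mathsf n\sim\mathrm{Poisson}(2)$.
3. For each $i\le\mathsf n$, draw fresh $z'\sim\mathcal N(0,I_d)$ and $\theta\sim\mathrm{Unif}[0,\pi/2]$. Put $z_\theta=z\sin\theta+z'\cos\theta$ and $\dot z_\theta=z\cos\theta-z'\sin\theta$. Let $\hat V_i$ be $\frac\pi2\dot z_\theta\cdot\hat v(z_\theta)$, clipped to $[-1,1]$.
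4. With probability $\prod_i(1+\hat V_i)/2$, return $y+\gamma\hat m+\sqrt\gamma z$. Otherwise go to 2.

Put $\hat f(z)=\mathbb E[\hat V_1\mid z]$. A proposal $z$ is accepted with probability $e^{\hat f(z)-1}\ge e^{-2}$. So the accepted $z$ has density proportional to $e^{\hat f}$ relative to the standard Gaussian, and a step costs $O(1)$ evaluations in expectation.

**Theorem 8.** *Let $0<\varepsilon<1$, and let $p$ be the smallest power of two above $C\log(2N(1+D^2S)/\varepsilon)$. There are a loss-curve label with $H(U)\le N^{1/3}p^{O(1)}$ and schedules $\tau^u$ with the following property. For any estimates $\hat m_t^u$, the sampler uses at most $N^{2/3}p^{O(1)}$ evaluations in expectation, and its path KL, apart from initialization, is at most*
$$\varepsilon+Cp\,\varepsilon_{\rm sc}^2 .$$

### 4.1 Proof of Theorem 8

We need the following one-step estimate, proved in Appendix C.

**Lemma 9.** *Suppose that*
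$$\mathbb P\Big(\gamma\sup_{0\le\lambda\le\gamma}|m_{t+\lambda}-m_t|^2>\frac1{100p}\Big)\le e^{-p}. \tag{5}$$
*Then the expected KL divergence from the exact kernel to that of Algorithm 1 is at most*
$$Cp\gamma\,\mathbb E\big(|\hat m_t-m_t|^2+|\hat m_{t+\gamma}-m_{t+\gamma}|^2\big)+C(1+D^2S)e^{-p/2}.$$

Write $p=2^r$ and work on the larger range $[se^{-r},Se^r]$. This adds $2r$ to $L$ and multiplies $\mathcal I$ by at most $e^r\le p^2$, so $N$ grows by a factor $p^{O(1)}$. For the rest of the proof, $L,\mathcal I,N$ refer to the larger range. Take $k=\lceil N^{1/3}\rceil$ and the label (1). Since $w\le1$, the cells $r\le j<k-r$ cover $[s,S]$.

Fix $u$ and set $A_\ell=w\sum_{j=\ell-1}^{k-\ell+1}a_j(2^\ell)$. Proposition 5 bounds $A_1$. For $p'\ge2$, Lemma 4(b) gives
$$b_i(p')+w^2\|R_i\|_{p'}\le3\big(\omega_i+a_i(p')+a_{i+1}(p')\big).$$
Insert this into Lemma 4(a), and use $\sqrt{px}/w\le\delta x+p/(\delta w^2)$ with a small constant $\delta$. For $2\le\ell\le r$ we obtain
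$$A_\ell\le A_{\ell-1}+C\Big(\frac{L\mathcal I^u}k+pk^2+\sum_j\xi_j^u(p)\Big).$$
Iterate this bound, apply Lemma 4(b), and average over $u$ using Lemma 6. The result is
$$\mathbb E\sum_{j=r}^{k-r-1}w\,b_j^U(p)\le Crp\,N^{2/3}.$$

By Doob's and Markov's inequalities, $|m_t-m_{t'}|^2\le16e\,b_j(p)/t_j$ for all $t,t'$ in cell $j$, except with probability $e^{-p}$. Hence (5) holds if we divide the part of cell $j$ in $[s,S]$ into $1+\lfloor Cpw\,b_j^u(p)\rfloor$ equal steps. The expected number of steps is $N^{2/3}p^{O(1)}$. Now sum Lemma 9 over the steps. By the choice of $p$, its last term contributes at most $\varepsilon$. ∎

## 5 Conclusion

Covariance matching gives a polynomial saving in the dimension for every bounded distribution, provided the model is told the loss curve of the sample it will generate. With $k\le d^{1/3}$ bits of label, the optimal number of Gaussian steps is of order $d/\sqrt k$. It then stays at $d^{5/6}$ for $k$ up to $cd^{2/3}$.

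Our lower bounds concern the path KL of Gaussian kernels, and we do not know whether the exponent $2/3$ in Theorem 8 is optimal. The guarantees require a conditional model and schedules fitted to it. We have not tested the method on images.

## A Counterexamples

### A.1 Proof of Theorem 2

We concatenate codes whose decoding thresholds fill an interval of SNRs. Near its threshold, a code has a skewed posterior with noticeable probability, and a short label cannot prevent this. The coding estimates in Steps 1 and 2 are standard information-density bounds [19].

**Step 1: construction.** Fix a large constant $A$. Assume $k\le d^{2/3}/A^2$ and that $d$ is large in terms of $A$. Put
$$J=\min\{\lceil A(k+1)\rceil,\lfloor d^{1/3}\rfloor\},\qquad n=\lfloor d/J\rfloor,\qquad\nu=\lfloor\sqrt n/J\rfloor .$$
Then $\sqrt n/2\le J\nu\le\sqrt n$, and one of two cases holds:

- (I) $J\ge A(k+1)$;
- (II) $J=\lfloor d^{1/3}\rfloor$ and $\nu=1$.

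Divide $[1/32,1/16]$ into $J\nu$ equal *slots* $[\alpha_l,\beta_l]$, and set $e_l=\beta_l+12A/\sqrt n$.

Let $\mathsf C(t)$ be the mutual information of a uniform sign at SNR $t$. For $t\le1/4$ we have $1/4\le\mathsf C'(t)\le1/2$. Let $\bar p_t$ be the output density for a uniform input on $\{\pm1\}^n$, and define the information density
$$\jmath_t=\log\frac{p_t(Y_t\mid x)}{\bar p_t(Y_t)}=\sum_{a=1}^n\log\frac2{1+e^{-2x_aY_{t,a}}}.$$
For every input $x$, it has mean $n\mathsf C(t)$. Its variance is at most $4tn\le n$ by the Gaussian Poincaré inequality.

For each slot take an independent random affine code $\mathcal C_l\subset\{\pm1\}^n$ with
$$0\le\log|\mathcal C_l|-n\mathsf C(\beta_l)-A\sqrt n\le1 .$$
All codewords are uniform and pairwise independent. There are at most $e^{n/16+o(n)}$ pairs, and each has inner product above $n/2$ with probability at most $e^{-n/8}$. So with probability $1-o(1)$,
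$$x\cdot x'\le n/2\quad\text{for all pairs of codewords, within or across codes.} \tag{6}$$

Let $h_l$ be the entropy of a uniform message of $\mathcal C_l$ given its observation at SNR $e_l$. Averaging over the competing codewords by Jensen's inequality gives
$$\mathbb Eh_l\le\mathbb E\log\big(1+|\mathcal C_l|e^{-\jmath_{e_l}}\big)\le\log2+\frac{\sqrt n}{4A}.$$
Here we used $n\mathsf C(e_l)-\log|\mathcal C_l|\ge A\sqrt n$ and $(x-a)_+\le x^2/(4a)$. By Markov's inequality we can fix codes that satisfy (6) and for which the average of the $h_l$ is at most $\sqrt n/A$.

The vector $X$ consists of $J$ independent blocks of length $n$, padded with ones. Assign $\nu$ slots to each block. Block $i$ picks one of its slots $V_i$ uniformly, and then picks $X^i$ uniformly from $\mathcal C_{V_i}$. In case (II), $q$ is uniform on an affine code.

**Step 2: the label cannot move the thresholds.** For a slot $l$ of block $i$, let $E_l=\{V_i=l\}$. Define the surprisals of the true block with and without the label:
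$$\Gamma_t=-\log\mathbb P(X^i\mid Y_t,U),\qquad\Gamma^0_t=-\log\mathbb P(X^i\mid Y_t),\qquad\psi_t=\Gamma_t^0-\Gamma_t .$$
Let $G_l=E_l\cap\{\Gamma_{\beta_l}\ge2\sqrt n\}\cap\{\Gamma_{\alpha_l}\le(A^2+1)\sqrt n\}$. We claim that
$$\frac1J\sum_l\mathbb P(E_l\setminus G_l)\le\frac CA. \tag{7}$$

First consider $\Gamma^0$. Let $p_{l,t}$ be the output density for the code $\mathcal C_l$. On $E_l$,
$$\Gamma^0_t\ge\log|\mathcal C_l|-\jmath_t-\log(\bar p_t/p_{l,t}),$$
and the last ratio has conditional mean one. Hence
$$\mathbb P(\Gamma^0_{\beta_l}<3\sqrt n\mid E_l)\le(A-4)^{-2}+e^{-\sqrt n}.$$
Information about a block arrives at rate at most $n/2$, so
$$\mathbb E[\Gamma^0_{\alpha_l}\mid E_l]\le\log\nu+h_l+\tfrac n2(e_l-\alpha_l)\le h_l+7A\sqrt n .$$
Thus $\mathbb P(\Gamma^0_{\alpha_l}>A^2\sqrt n\mid E_l)\le8/A$ on average over $l$.

Next consider $\psi$. We have $\mathbb Ee^{-\psi_t}\le1$ and $\mathbb E\psi_t=I(U;X^i\mid Y_t)$. Therefore $\mathbb P(\psi_{\alpha_l}<-\sqrt n)\le e^{-\sqrt n}$, and
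$$\frac1J\sum_l\mathbb P(\psi_{\beta_l}>\sqrt n)\le\frac1{J\sqrt n}\sum_l\big(1+I(U;X^i\mid Y_{\beta_l})\big). \tag{8}$$
In case (I), the right side is at most $(k+1)/J\le1/A$. In case (II), use
$$I(U;X^i\mid Y_{\beta_l})\le I(U;Y_{e_l})-I(U;Y_{\beta_l})+h_l .$$
The function $t\mapsto I(U;Y_t)$ is nondecreasing and at most $k$, and each $t$ lies in at most $CA$ intervals $[\beta_l,e_l]$. So the right side of (8) is at most $(J+CAk+J\sqrt n/A)/(J\sqrt n)\le C/A$. Together these estimates prove (7).

The label also says little about the choice of slots:
$$\frac1J\sum_l\mathbb E\big|\mathbb P(E_l\mid U)-1/\nu\big|\le\frac1J\sum_i\sqrt{2I(U;V_i)}\le\sqrt{2/A}. \tag{9}$$
The first inequality is Pinsker's. The second follows from $\sum_iI(U;V_i)\le k$ in case (I). In case (II) every term is zero.

Call slot $l$ *good for $u$* if $\mathbb P(G_l\mid u)\ge\frac3{4\nu}$ and $\mathbb P(E_l\mid u)\le\frac5{4\nu}$. By (7) and (9), the expected fraction of slots that are not good is at most $C/\sqrt A$. So for large $A$, with probability at least $1/2$ over $u$, at least half the slots are good and $T_u\le4T$. Fix such a $u$ and condition on it. From now on, constants may depend on $A$.

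**Step 3: the posterior is skewed with probability at least $c/(\nu\sqrt n)$.** Let $t$ be any point of a good slot $l$ of block $i$. Call the block *active* at $t$ if some codeword has posterior probability in $[0.99,0.995]$.

For $t'\le t''$ we have $\mathbb Ee^{\Gamma_{t''}-\Gamma_{t'}}\le1$, by conditioning on $\mathcal F_{t''}$ and summing over codewords. So, outside an event of probability $2e^{-\sqrt n}$, the event $G_l$ implies $\sqrt n\le\Gamma_t\le(A^2+2)\sqrt n$. In that case the posterior log-odds $\lambda$ of the true codeword lie in $[-(A^2+2)\sqrt n,0]$.

Let $g=B^i_t\cdot X^i/\sqrt{tn}$. It is standard Gaussian, and independent of $X$ and of the remaining components of $B_t$. Therefore
$$\mathbb P\big(|g|\le3,\ -(A^2+2)\sqrt n\le\lambda\le0\big)\ge\frac3{4\nu}-\frac5{36\nu}-2e^{-\sqrt n}\ge\frac1{2\nu}. \tag{10}$$

Now vary $g$ with everything else fixed. The derivative $\partial_g\lambda$ is $\sqrt{t/n}$ times an average of $n-X^i\cdot x'$ over the other codewords $x'$. By (6), it lies in $[\frac12\sqrt{tn},2\sqrt{tn}]$. Suppose some value of $g$ realizes the event in (10). Then the values of $g$ with $\lambda\in[\log99,\log199]$ form an interval of length at least $c/\sqrt n$ inside $[-3,CA^2]$. Hence
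$$\mathbb P(\text{block $i$ is active at }t)\ge\frac c{\nu\sqrt n}\ge\frac{cJ}n .$$

**Step 4: the cost of an active block.** Suppose the block is active with codeword $x$. Under the posterior, $\zeta=1-x\cdot X^i/n$ lies in $\{0\}\cup[1/2,2]$, and it is nonzero with probability between $0.005$ and $0.01$. Its mean $\bar\zeta$ is at most $0.02$. Its third central moment is therefore at least $0.005\cdot0.48^3-0.02^3>0$.

Consider a step of length $\gamma$, and put $\vartheta=\sqrt{\gamma n}$. Project the increment of $Y^i$ on $-x/\sqrt{n\gamma}$ and center it. The result is $\vartheta(\zeta-\bar\zeta)+Z$, with $Z$ standard Gaussian. By Taylor expansion, for $\vartheta$ below a small constant $\vartheta_0$,
$$\big|\mathbb E\sin(\vartheta(\zeta-\bar\zeta)+Z)\big|=e^{-1/2}\big|\mathbb E\sin(\vartheta(\zeta-\bar\zeta))\big|\ge c\vartheta^3 .$$
Under the matched Gaussian kernel this expectation is zero. By Pinsker's inequality, the step costs at least $c(\gamma n)^3$ in KL.

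By Lemma 3, we may refine $\tau^u$ so that it contains all slot endpoints and all steps satisfy $\gamma n\le\vartheta_0^2$. It then has at most $4T+Cn$ steps. The steps inside good slots have total length at least $1/64$. Summing over them and using Hölder's inequality,
$$\mathcal E(q^u,\tau^u)\ge\frac{cJ}n\sum(\gamma n)^3\ge\frac{cJn^2}{(T+n)^2}.$$
Since $J\asymp\kappa$ and $n\asymp d/\kappa$, the theorem follows. ∎

### A.2 Diagonal Covariances

**Proposition 10.** *Let $[s,S]=[1/32,e/32]$ and let $d$ be even. There is a distribution on $\{\pm1\}^d$ for which every labelled DDPM with diagonal covariances, $H(U)\le d/20$ and $\mathbb E\,T_U\le T$ has path KL at least $cd/T$.*

*Proof.* Let $X=(\epsilon_1,\epsilon_1,\dots,\epsilon_{d/2},\epsilon_{d/2})$ with independent uniform signs. Then
$$H(X\mid Y_S,U)\ge\tfrac d2(\log2-S)-\tfrac d{20}\ge\tfrac d4 .$$
Also $H(X\mid Y_S,U=u)\le\frac d2\log2$ for every $u$. So with probability at least $1/4$ over $u$, this entropy is at least $d/8$ and $T_u\le4T$. Fix such a $u$.

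Let $v_i$ be the posterior variance of $\epsilon_i$ at a time $t\le S$. The posterior entropy of $\epsilon_i$ is at most $\sqrt{v_i}$, so $\sum_i\mathbb Ev_i^2\ge cd$.

The KL divergence from the exact kernel to any product kernel is at least the sum over $i$ of the mutual information between the two increments of pair $i$. Divide these increments by $\sqrt\gamma$ and take their sines. The two sines have covariance $e^{-1}v_i\sin^2\sqrt\gamma$. By Pinsker's inequality a step costs at least $c\gamma^2d$, and $\sum\gamma^2\ge c/T$. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3

Let $W_t=Y_t-\int_0^tm_r\,dr$ be the innovation Brownian motion. The stochastic localization equations [18] are
$$dm_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=-\Sigma_t^2\,dt+\sum_iK_{t,i}\,dW^i_t,$$
where $K_{t,i}=\int(x-m_t)_i(x-m_t)(x-m_t)^\top q_t(dx)$. All coefficients are bounded.

The KL divergence from a law to its moment-matched Gaussian is the difference of their entropies. So, as in [1], a step $[a,b]$ costs
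$$\tfrac12\mathbb E\log\det(I_d+(b-a)\Sigma_a)-\tfrac12\int_a^bM .$$
Put $A_t=((b-t)^{-1}I_d+\Sigma_t)^{-1}$. By Itô's formula, $\log\det(I_d+(b-t)\Sigma_t)$ has drift $-\operatorname{tr}\Sigma_t-\frac12\sum_i\operatorname{tr}(A_tK_{t,i}A_tK_{t,i})$, and it vanishes at $t=b$. The cost of the step is therefore exactly
$$\frac14\int_a^b\mathbb E\sum_i\operatorname{tr}(A_tK_{t,i}A_tK_{t,i})\,dt. \tag{11}$$
The trace is increasing in $A_t\succeq0$, and $A_t$ is increasing in $b$. Refining a schedule can only bring the next grid point $b$ closer to $t$. This proves the first claim.

Now let $[a,b]$ be cell $j$, and put $\Xi=\Sigma_b+\int_a^b\Sigma_t^2dt$. Then $\mathbb E[\Xi\mid\mathcal F_a]=\Sigma_a$, and Itô's isometry gives
$$\int_a^b\mathbb E\sum_i\|K_{t,i}\|_F^2\,dt=\mathbb E\|\Xi-\Sigma_a\|_F^2\le\mathbb E\|\Xi\|_F^2\le C\Lambda_j^2/t_j^2 .$$
For the last inequality, note that $\|\int\Sigma_t^2dt\|_F\le\int\operatorname{tr}\Sigma_t^2dt$, which is the quadratic variation of $m$. By the Burkholder–Davis–Gundy and Doob inequalities, its $L^2$ norm is at most $C\||m_b-m_a|^2\|_2$. Each of the $n$ steps has length $\gamma\le2wt_j/n$, and $A_t\preceq\gamma I_d$ in (11). This proves the second claim. ∎

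For the remark on the Lanczos sampler, observe that $0\preceq\Sigma_t\preceq\mathbb E[\Xi\mid\mathcal F_t]$ throughout the cell. By Doob's inequality,
$$\mathbb P\big(\gamma\sup_t\|\Sigma_t\|_{\rm op}>1\big)\le\gamma^2\mathbb E\|\Xi\|_F^2\le Ch^2$$
for the schedules of Theorem 1. A union bound over the $k$ cells gives the claim.

### B.2 Proof of Lemma 6

**Step 1: entropy.** By (3) and Jensen's inequality, $\mathbb E[G_\rho+\rho G_{1/\rho}\mid X]\le0$. The terms linear in $Z$ cancel in this combination, so
$$g_j(X)-\rho\,g_{j-1}(X)\le\tfrac12(\rho^2-1)(1-\rho^{-1})\,\mathbb E[R_j\mid X].$$
Since $g_{j-1}\ge0$ and $\mathbb Eg_{j-1}\le Cwt_{j-1}M_{j-1}$, it follows that
$$\mathbb E(g_j-g_{j-1})_+\le Cw(\omega_{j-1}+\omega_j).$$
Also $\mathbb Eg_{-1}\le Cwt_{-1}M_{-1}\le Cw\mathcal I$. Using $|x|=2x_+-x$, telescoping, and (2), we get
$$\mathbb Eg_{-1}+\sum_{j=0}^k\mathbb E|g_j-g_{j-1}|\le Cw\mathcal I\le Ck\eta .$$
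Every integer random variable $V$ has $H(V)\le\log3+\mathbb E|V|$, by comparison with the law $2^{-|v|}/3$. Apply this to $U_{-1}$ and to the differences $U_j-U_{j-1}$. This gives $H(U)\le Ck$.

**Step 2: the conditional loss curves.** Let $\mathcal A$ be the set of points with label $u$, and put $\chi_t=-\log q_t(\mathcal A)\ge0$. From the definition of $\iota$,
$$\iota^u_t=\iota_t+\log q(\mathcal A)+\chi_t .$$
Hence, for $x\in\mathcal A$,
$$g_j^u(x)=g_j(x)+\mathbb E[\chi_{t_{j+1}}-\chi_{t_j}\mid X=x].$$
Moreover $\mathbb E[e^{\chi_t}\mid U=u]=1/q(\mathcal A)$. So the conditional $L^p$ norm of $\chi_t$ is at most $\log(1/q(\mathcal A))+p$. Since $g_j$ varies by at most $\eta$ on $\mathcal A$,
$$\xi_j^u(p)\le\eta+4\log(1/q(\mathcal A))+4p .$$
Summing over $j$ and averaging over $u$ gives $(k+2)(\eta+4H(U)+4p)\le C(N/k+pk)$. ∎

**Labels from a learned model.** By the triangle inequality, both steps still hold if (1) uses approximations $\hat g_j$ with $\sum_j\|\hat g_j-g_j\|_p\le Ck\eta$. Theorem 1 needs only $p=2$. Consider data in $[-1,1]^d$, a fixed SNR range and $N\asymp d$. A denoiser $\hat m$ with values in the cube gives $\sum_j\|\hat g_j-g_j\|_2\le C\sqrt d\int\|\hat m_t-m_t\|_2\,dt$. So Theorem 1 tolerates labels computed from an unconditional model whose excess loss is as large as $d/k^2$.

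### B.3 Proof of Corollary 7

For $k\ge L$ and $T\ge2k$, Proposition 5 and the schedule from the proof of Theorem 1 give
$$\mathcal E(q,\tau)\le\frac{Ck}{T^2}\Big(\frac Nk+k^2+\sum_j\xi_j(2)\Big)^2 .$$

In part 1, each $g_j$ is invariant under the isometries that preserve $q$, so $\xi_j=0$. Take $k=\lceil N^{1/3}\rceil$.

In part 2, the identity $\nabla_x\iota_t=t(x-m_t)+\sqrt t z$ gives
$$\nabla g_j(x)=\mathbb E\big[t_{j+1}(x-m_{t_{j+1}})-t_j(x-m_{t_j})\,\big|\,X=x\big].$$
Hence $\xi_j(2)^2\le C_P\,\mathbb E|\nabla g_j|^2\le CC_PS\,\omega_j$. By (2) and Cauchy–Schwarz, $\sum_j\xi_j(2)\le C\sqrt{C_PSkN}$. Take $k=\lceil(N/(1+C_PS))^{1/3}\rceil$. ∎

## C Omitted Proof from Section 4

*Proof of Lemma 9.* Condition on $Y_t=y$. Let $\delta=\delta(y)$ be the conditional probability of the event in (5), so that $\mathbb E\delta\le e^{-p}$. Let $P$ be the exact law of the path on $[t,t+\gamma]$, and let $Q$ be the law of Brownian motion from $y$ with constant drift $\hat m$. Put $v_\lambda=m_{t+\lambda}-\hat m$, so $|v_\lambda|\le2D$.

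The likelihood ratio $dP/dQ$ depends only on $z=(Y_{t+\gamma}-y-\gamma\hat m)/\sqrt\gamma$. It equals
$$e^{f(z)}=\int\exp\Big(\sqrt\gamma\,z\cdot(x-\hat m)-\frac\gamma2|x-\hat m|^2\Big)q_t(dx),\qquad\text{and}\qquad\nabla f=\sqrt\gamma\,v_\gamma .$$
Algorithm 1 samples $z$ from $\hat P\propto e^{\hat f}Q$, where $|\hat f|\le1$.

**Case 1: $\gamma|\hat m-m_t|^2>1/(100p)$.** By Girsanov's theorem,
$$\mathrm{KL}(P\|\hat P)\le2+\tfrac12\mathbb E_P\int_0^\gamma|v_\lambda|^2d\lambda\le Cp\gamma|\hat m-m_t|^2+CD^2S\delta .$$

**Case 2: $\gamma|\hat m-m_t|^2\le1/(100p)$.** Stop the path when $\gamma|v_\lambda|^2$ reaches $1/(16p)$ or the running log-likelihood ratio reaches $\pm1$. Under $P$ this log-ratio is $\int v\cdot dW+\frac12\int|v|^2$. By the exponential martingale inequality, the path stops with $P$-probability at most $\beta:=\min\{1,\delta+2e^{-p}\}$. The likelihood ratio at the stopping time is at least $1/e$, so the path stops with $Q$-probability at most $e\beta$. If it does not stop, then $|f|\le1$ and $|\nabla f|^2\le1/(16p)$.

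Let $V=\frac\pi2\dot z_\theta\cdot\nabla f(z_\theta)$, and let $\hat V$ be the algorithm's estimator built from the same $z,z',\theta$. Then $\mathbb E[V\mid z]=f(z)-\mathbb E_Qf$. Under $Q$, the vectors $z_\theta$ and $\dot z_\theta$ are independent standard Gaussians. Hence $Q(|V|>1)\le C\beta$ and $\|V\|_4^2\le CD^2S$. By Cauchy–Schwarz, clipping $V$ changes it by at most $CD^2S\sqrt\beta$ in mean square. Since clipping is $1$-Lipschitz,
$$\begin{aligned}\mathbb E_Q(f-\mathbb E_Qf-\hat f)^2\le\mathbb E_Q(V-\hat V)^2&\le CD^2S\sqrt\beta+C\,\mathbb E_Q\min\{1,\gamma|\hat m_{t+\gamma}-m_{t+\gamma}|^2\}\\&\le C(1+D^2S)\sqrt\beta+C\gamma\,\mathbb E_P|\hat m_{t+\gamma}-m_{t+\gamma}|^2.\end{aligned} \tag{12}$$
The last step uses $Q\le eP$ on $\{|f|\le1\}$.

Let $c_0$ be the point of $[-2,2]$ closest to $\mathbb E_Qf$, and put $G=f-\hat f-c_0$. Then
$$\mathrm{KL}(P\|\hat P)=\mathbb E_PG+\log\mathbb E_Pe^{-G}\le\mathbb E_P[G+e^{-G}-1].$$
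On $\{|f|\le1\}$ we have $|G|\le\min\{4,|f-\mathbb E_Qf-\hat f|\}$ and $P\le eQ$. This event therefore contributes at most a constant times (12). Its complement contributes at most
$$\mathbb E_P\big[(|f|+3)\mathbf 1_{|f|>1}\big]+e^3Q(|f|>1)\le C(1+D^2S)\sqrt\beta ,$$
because $\|f\|_{L^2(P)}\le C(1+D^2S)$.

Average the two cases over $y$ and use $\mathbb E\sqrt\beta\le\sqrt3\,e^{-p/2}$. ∎
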